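# Differentially Private Regression That Is Unbiased up to Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct differentially private regression estimators whose expectation is exactly proportional to the true regression vector, for Gaussian covariates with arbitrary unknown covariance. Under pure differential privacy, unbounded data rule out unbiased estimation in the usual sense. We show that one free scaling factor removes this obstruction in Binary and Linear Regression, with a sample complexity that is optimal up to logarithmic factors. Nontrivial estimators of this kind exist exactly when the number of samples is at least the dimension, with or without privacy. In Least Squares Fitting with arbitrary bounded labels, pure privacy excludes them. There we make the bias smaller than any $\eta>0$ at a polylogarithmic cost, through a reduction that turns arbitrary bounded labels into a Gaussian linear model without knowing the covariance.

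## 1 Introduction

Regression has long been a central task for Differential Privacy (DP) (Dwork et al., 2006). Milionis, Kalavasis, Fotakis and Ioannidis (2022) gave efficient private algorithms for three regression problems with unbounded Gaussian covariates. Their treatment of binary labels, with $\Pr[y=1\mid x]=f(\beta^Tx)$, rests on an exact identity. A split-sample least squares statistic has expectation $k\beta$, where $k=\frac{2n}{n-d-1}\mathbb E f'(\beta^Tx)$, whatever the covariance and the link $f$.

That statistic is never released. *The private estimator is only shown to fall near $k\beta$ with high probability.* The difference matters when private estimates are averaged. Suppose that many hospitals share a regression vector, while each has its own covariance and link. If every estimate has a positive multiple of $\beta$ as its mean, their average recovers the direction of $\beta$ as the number of hospitals grows. A systematic error in direction never averages out.

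There are reasons to expect that privacy destroys the identity. Under pure DP, even the mean of a Gaussian has no unbiased estimator (Kamath et al., 2023). Moreover, the identity comes from equivariance under linear changes of coordinates. No nonzero pure DP estimator is equivariant, because shrinking the covariates would inflate its output without limit.

### 1.1 Contributions

**Question 1.** *Can a private regression estimator with unbounded covariates be exactly unbiased up to a scaling factor, and at what cost in accuracy?*

We answer this for all three problems of Milionis et al., under pure or concentrated DP. We measure accuracy by mean squared error, since a high-probability guarantee would let us hide an enormous correction in a rare event. Below, $\widetilde O$ hides polylogarithmic factors in all parameters, including the bounds on the covariance and the regression vector.

**Informal Theorem 1.** *For Binary and Linear Regression there is an $\epsilon$-DP estimator that is exactly unbiased up to scale, for every covariance and every link. It has mean squared error $\alpha^2$ with $n=\widetilde O(d/\alpha^2+d/(\alpha\epsilon))$ samples.*

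This is the optimal rate even for biased estimators. The estimator is not computationally efficient, so we also give two that are.

**Informal Theorem 2.** *For Binary Regression, exact unbiasedness up to scale is achievable in polynomial time under concentrated DP, with the sample complexity of Milionis et al. when $\alpha\ge1/d$. For Linear Regression, any pure DP estimator can be made exactly unbiased up to scale by an efficient black-box transformation.*

The third problem behaves differently.

**Informal Theorem 3.** *For Least Squares Fitting, no nontrivial $\epsilon$-DP estimator is unbiased up to scale. However, bias $\eta$ and mean squared error $\alpha^2$ are achievable with $\widetilde O(d/\alpha^2+d/(\alpha\epsilon))\cdot\mathrm{polylog}(1/\eta)$ samples.*

The positive part follows from a privacy-preserving reduction of Least Squares Fitting, and hence of Binary Regression, to well-specified Linear Regression. Finally, we find the exact number of samples that unbiasedness requires.

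**Informal Theorem 4.** *Unbiasedness up to a positive scale is possible with $d$ samples, even under non-interactive local DP. It is impossible with $d-1$ samples, even without privacy.*

## 2 Related Work

**Private Regression with Unbounded Covariates.** For Linear Regression, the rate $d/\alpha^2+d/(\alpha\epsilon)$ is attained up to logarithms, in exponential time, by Liu et al. (2022) under approximate DP and by Asi et al. (2023) under pure DP. It cannot be improved (Cai et al., 2023). Efficient algorithms include those of Liu et al. (2023), Brown et al. (2024) and, under pure DP, Anderson et al. (2025). Our score function follows the robust scores of Liu et al. (2022). What we add is exact control of the mean. The estimator of Brown et al. is centered at least squares on outlier-free data, but it requires approximate DP.

**Bias under Privacy.** The closest work is that of Kamath et al. (2023). They show that unbiased Gaussian mean estimation is impossible under pure and concentrated DP, and possible for symmetric distributions under approximate DP. We borrow their analyticity argument for Theorem 6(c). Our Lemma 10 combines their idea of a rare correction with the distance-to-instability test of Dwork and Lei (2009), and keeps the result purely private. Nikolov and Tang (2024) study unbiased mean estimation on bounded domains. We know of no earlier pure or concentrated DP estimator with the property in Question 1.

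**Least Squares under an Unknown Link.** Proportionality of least squares goes back to Brillinger (1982) and Li and Duan (1989). Wang et al. (2019) use it under local DP with public unlabeled data. Gaussian rejection sampling appears in robust learning (Diakonikolas et al., 2018), and Dereziński and Mahoney (2019) use determinants to remove inversion bias.

**Reductions between Models.** Plan and Vershynin (2016) show that the Lasso treats nonlinear observations like noisy linear ones. Our reduction holds in total variation, so it applies to every algorithm. Approximating a signed kernel by a Markov kernel follows Brennan et al. (2018) and Lou et al. (2024). Isolating the linear Hermite component by a signed average of noise operators is a device from the theory of $K$-convexity (Pisier, 1989).

## 3 Preliminaries

**Notation.** A dataset $D=(X,y)$ consists of records $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i\in[n]$, with $d\ge2$. The matrix $X$ has rows $x_i^T$, and $S=X^TX$. We write $\|v\|_\Sigma=\|\Sigma^{1/2}v\|$, and $\varphi$ for the standard normal density. The letters $C,c$ denote positive universal constants. Throughout, $\alpha,\epsilon\in(0,1]$. Running times count real arithmetic operations and draws from standard distributions.

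**Differential Privacy.** Datasets are neighbors if they differ in one record. An algorithm is $\epsilon$-DP if its output laws on neighbors have likelihood ratio at most $e^\epsilon$. It is $\rho$-zCDP if their Rényi divergence of each order $a>1$ is at most $\rho a$ (Bun and Steinke, 2016). An $\epsilon^2/2$-zCDP algorithm satisfies the privacy guarantee of Milionis et al. for every $\delta>0$.

Let $\mathrm{Lap}(a)$ be the law on $\mathbb R^d$ with density proportional to $e^{-\|u\|/a}$. It is centered, and its norm has the Gamma law with shape $d$ and scale $a$.

**Fact 1 (Basic mechanisms).** *If a statistic has Euclidean sensitivity $a$, adding $\mathrm{Lap}(a/\epsilon)$ is $\epsilon$-DP, and adding $\mathcal N(0,a^2I/\epsilon^2)$ is $\epsilon^2/2$-zCDP. If $q(b)$ has sensitivity $a$ for every $b$, sampling from the density proportional to $e^{-\lambda q(b)}$ on a fixed ball is $2\lambda a$-DP (McSherry and Talwar, 2007).*

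**Fact 2 (Private preconditioner; Kamath et al., 2019).** *There is a polynomial-time $\epsilon^2/2$-zCDP algorithm with the following guarantee. Given $\widetilde O(d^{3/2}/\epsilon)$ samples of $\mathcal N(0,\Sigma)$ with $I\preceq\Sigma\preceq\kappa I$, it outputs a symmetric $A$ with $I\preceq A\Sigma A\preceq1000I$, except with probability $\zeta$. The dependence on $\kappa$ and $1/\zeta$ is polylogarithmic.*

## 4 Problem Formulation

**Assumption 1.** The records are i.i.d., and $x\sim\mathcal N(0,\Sigma)$ for an unknown $\Sigma\succ0$.

This assumption is in force throughout. We write $\beta^\circ=\Sigma^{-1}\mathbb E[yx]$ for the population least squares vector.

**Least Squares Fitting.** The labels satisfy $|y|\le1$ and are otherwise arbitrary. The target is $\beta^\circ$, and $\|\beta^\circ\|_\Sigma\le1$.

**Binary and Linear Regression.** Both are instances of the following model.

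**Assumption 2 (Index model).** For some $\beta\ne0$, the law of $y$ given $x$ depends only on $t=\beta^Tx$.

We call this conditional law the *link*. It is *monotone* if $|y|\le1$ and $F(t)=\mathbb E[y\mid t]$ is non-decreasing and non-constant. Binary Regression has a monotone link with $F=2f-1$. In Linear Regression, $y$ given $x$ is $\mathcal N(\beta^Tx,\sigma^2)$ with $\sigma>0$. Since $\mathbb E[x\mid t]=t\Sigma\beta/\mathbb Et^2$,

$$\beta^\circ=k^\circ\beta,\qquad k^\circ=\mathbb E[tF(t)]/\mathbb Et^2, \tag{1}$$

and $k^\circ>0$ for monotone links.

**Definition 1.** An estimator $\hat\beta$ is *unbiased up to scale* in an index model if $\mathbb E\hat\beta=k\beta$ for a real number $k$, which may depend on the model.

The zero estimator qualifies, so we always prove in addition that $k>0$ or that $\hat\beta$ is accurate. The next assumption is used only for accuracy.

**Assumption 3.** For known $\kappa,W\ge1$ we have $I\preceq\Sigma\preceq\kappa I$ and $\|\beta^\circ\|\le W$. Moreover, $\Pr[|y-x^T\beta^\circ|>1+t]\le2e^{-t^2/2}$ for all $t>0$.

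Given the bounds on $\Sigma$, it holds with $W=1$ whenever $|y|\le1$. In Linear Regression it holds when $\sigma\le1$ and $\|\beta\|\le W$. We put $N=n\kappa W$.

## 5 Main Results

Our central estimators replace truncation at a fixed radius by *thinning at level $\tau$*. Draw independent radii with $\Pr[r_i\ge t]=e^{-t^2/(2\tau^2)}$, and replace record $i$ by $(0,0)$ if $\|x_i\|>r_i$. The radii do not depend on the data, so privacy can be proved with them fixed. Let $r_*=\max_ir_i$.

### 5.1 Binary Regression

Let $R=C\sqrt{\log n}$, and let $[t]$ denote $t$ clipped to $[-R,R]$. Define

$$q(b)=\sup_{v\in\mathbb R^d}\Big\{\sum_i[y_i-x_i^Tb]\,[x_i^Tv]-R\Big(\sum_i[x_i^Tv]^2-n\Big)_+\Big\},\qquad\lambda=\frac{\epsilon}{12R^3}.$$

> **Algorithm 1: Sample-optimal estimator.**
> 1. Thin the data at level $\tau=N$.
> 2. Draw $b$ from the density proportional to $e^{-\lambda q}$ on the ball $\mathcal B=\{\|b\|\le W+1\}$. Let $m_0$ be the mean of this density.
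> 3. Let $T$ be the mean of the density proportional to $e^{-\lambda q}$ on $\mathcal E=\{q\le n/2\}$. Set $T=0$ if this mean is undefined or $\|XT\|>N^3$.
> 4. Put $\Delta=\mathbf 1\{S\succeq I\}\,T-m_0$. Output $b+V$, where $V$ is the private unbiased estimate of $\Delta$ specified in Appendix B.

**Theorem 1 (Unbiasedness at the optimal rate).** *Algorithm 1 is $\epsilon$-DP and is unbiased up to scale in every index model. Let $L=\log(3\kappa W)$. If Assumption 3 holds, $n\ge3$, and*

$$n\ge C(d+L)\log^4n\,\Big(\frac1{\alpha^2}+\frac1{\alpha\epsilon}+\frac L\epsilon\Big), \tag{2}$$

*then $\mathbb E\|\hat\beta-\beta^\circ\|_\Sigma^2\le\alpha^2$.*

In particular, the scale then satisfies $|k-k^\circ|\,\|\beta\|_\Sigma\le\alpha$.

For $L\le d$, the bound (2) is optimal up to the factor $\log^4n$, already for biased estimators in Linear Regression. The first term is classical and the second is due to Cai et al. (2023). For the third, take $\Sigma=\kappa I$. There are $(cW\sqrt\kappa)^d$ admissible vectors $\beta$ with disjoint $\Sigma$-balls of radius 2. By group privacy, the output on one fixed dataset lies in each of these balls with probability at least $\frac34e^{-n\epsilon}$.

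The next estimator is a small modification of least squares.

> **Algorithm 2: Efficient estimator for labels in $[-1,1]$.**
> 1. Compute $A$ from half of the records by Fact 2. Reset $A=I$ unless $\kappa^{-1}I\preceq A^2\preceq1000I$.
> 2. Replace each of the other $n'$ records by $(Ax_i,y_i)$, and thin at level $\tau=\sqrt{Cd}$.
> 3. Put $m=g(S)S^{-1}X^Ty$, where $g(S)=\min\{1,(16\lambda_{\min}(S)/n'-1)_+\}$ and $m=0$ when $g(S)=0$.
> 4. Output $A(m+\xi)$, where $\xi\sim\mathcal N(0,a^2I/\epsilon^2)$ and $a=300(1+r_*^2)/n'$.

**Theorem 2 (Efficient unbiased Binary Regression).** *Algorithm 2 runs in polynomial time and is $\epsilon^2/2$-zCDP. For $n'\ge d$, every $\Sigma\succ0$ and every monotone link, $\mathbb E\hat\beta=k\beta$ with $k>0$. If also $I\preceq\Sigma\preceq\kappa I$ and $\alpha\ge1/d$, then $n=\widetilde O(d/\alpha^2+d^{3/2}/(\alpha\epsilon))$ samples give $\mathbb E\|\hat\beta-\beta^\circ\|_\Sigma^2\le\alpha^2$.*

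The proofs are in Appendices B and C.

### 5.2 Linear Regression

Theorem 1 already covers this setting. With Gaussian noise we can also start from an arbitrary private algorithm, such as the polynomial-time one of Anderson et al. (2025).

**Theorem 3 (Black-box removal of directional bias).** *Let $\mathcal A$ be an $\epsilon$-DP algorithm on $n\ge C(d+\log N)\log N/\epsilon$ records, with $n\ge3$. There is a $3\epsilon$-DP estimator $\hat\beta$, using two calls to $\mathcal A$ and polynomial additional time, with the following properties.*

*(a) In every Linear Regression model, $\mathbb E\hat\beta=k\beta$ with $0<k\le1$.*

*(b) Let $I\preceq\Sigma\preceq\kappa I$, $\sigma\le1$ and $\|\beta\|\le W$. Suppose that, for this $\Sigma$ and $\sigma$ and every regression vector of norm at most $N^{16}$, $\mathcal A$ has error at most $\alpha$ in $\|\cdot\|_\Sigma$ except with probability $N^{-50}$. Then $k\ge1-n^{-2}$ and $\mathbb E\|\hat\beta-\beta\|_\Sigma^2\le2\alpha^2+n^{-2}$.*

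The proof is in Appendix D.

### 5.3 Least Squares Fitting

Call an estimator *strongly private* if it is $\epsilon$-DP and has a finite mean, or is zCDP and has a finite second moment.

**Theorem 4 (Exact unbiasedness is impossible).** *Let $\Sigma=I$. If a strongly private estimator satisfies $\mathbb E\hat\beta\in\mathbb R\beta^\circ$ for every conditional law of labels $y\in\{\pm1\}$, then $\mathbb E\hat\beta=0$ for all of them.*

The bias can nevertheless be made negligible. The tool is the following reduction, which does not depend on $\Sigma$ or on the law of the labels.

**Lemma 7 (Linearizing the labels).** *For each integer $J\ge1$ there is a randomized map from $J+1$ records to one record, running in expected polynomial time, with the following property. If the inputs come from a Least Squares Fitting model, the output is within total variation distance $3\cdot2^{-J}$ of a Linear Regression record with covariance $\Sigma$, regression vector $\gamma\beta^\circ$ and noise variance $1-\gamma^2\|\beta^\circ\|_\Sigma^2$, where $\gamma=1/(8J^2)$.*

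**Theorem 5 (Nearly unbiased Least Squares Fitting).** *Let $0<\eta\le\alpha$ and $J\ge\log_2(100n_0\kappa/\eta^2)$. Suppose that $\mathcal A$, given $n_0$ records from any Linear Regression model with $I\preceq\Sigma\preceq\kappa I$, $\|\beta\|\le2d/\eta$ and $\sigma^2\in[\frac12,1]$, has error at most $\alpha/(8J^2)$ in $\|\cdot\|_\Sigma$ except with probability $\eta^2/(100\kappa)$.*

*Then one call to $\mathcal A$ and expected polynomial additional time give an estimator on $(J+1)n_0$ records, with the privacy guarantee of $\mathcal A$, such that*

$$\mathbb E\|\hat\beta-\beta^\circ\|_\Sigma^2\le2\alpha^2,\qquad\|\mathbb E\hat\beta-\beta^\circ\|_\Sigma\le\eta$$

*in every Least Squares Fitting model with $I\preceq\Sigma\preceq\kappa I$. Under $\epsilon$-DP, $\widetilde O(d/\alpha^2+d/(\alpha\epsilon))\cdot\mathrm{polylog}(1/\eta)$ records suffice.*

These three statements are proved in Appendix E.

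### 5.4 The Number of Samples and the Scaling Factor

**Theorem 6 (Limits of unbiasedness).**

*(a) With $n=d$, there is a polynomial-time, non-interactive, locally $\epsilon$-DP estimator such that $\mathbb E\hat\beta=k\beta$ with $k>0$, for every $\Sigma\succ0$ and every monotone link.*

*(b) Let $n<d$ and fix any link. Suppose that an estimator, private or not, is unbiased up to scale for all $(\Sigma,\beta)$ in a product of nonempty open sets. Then its mean is zero there, for almost every $\beta$.*

*(c) Fix $a\ne0$. No strongly private estimator satisfies $\mathbb E\hat\beta=a\beta^\circ$ in all logistic models with $I\preceq\Sigma\preceq2I$. The same holds for the Linear Regression models with $\Sigma=I$, $\sigma=1$ and $\|\beta\|\le1$.*

Part (c) shows that the particular factor of Milionis et al. cannot survive strong privacy, although proportionality does.

The estimator of part (a) has second moment bounded uniformly over datasets. Hence, if sites with $d$ records each are drawn independently from any population of covariances and monotone links, the average of their estimates converges to a positive multiple of $\beta$ at the square-root rate. The proof of Theorem 6 is in Appendix F.

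## 6 Technical Overview

### 6.1 Theorems 1 and 2: Proof Sketch

A private estimator has to discard large covariates and avoid nearly singular designs. Done in the usual way, both steps distort the direction. Thinning solves the first problem, because the surviving covariates are again exactly Gaussian and have the same link. For the second, we show that an equivariant statistic is proportional to $\beta$ in expectation *conditionally on $S$*. It may therefore be multiplied by any cutoff $g(S)$. These two facts give Algorithm 2.

The optimal rate needs the exponential mechanism. Its score is equivariant, but its domain is not. The resulting discrepancy $\Delta$ is tiny on all datasets near a typical sample. We release it with tiny noise, and add a second, much noisier release whose probability decays exponentially with the distance to a dataset where $\Delta$ is large.

### 6.2 Theorems 3 and 5: Proof Sketch

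Flipping the sign of the labels and adding a wide random linear function makes the error of any algorithm almost symmetric. In Linear Regression, the remaining asymmetry has an explicit small unbiased estimate, which we subtract privately.

To handle arbitrary labels, we form a random linear combination of $J+1$ covariates. Signed averaging over its coefficients cancels every Hermite component of the label up to degree $J$, except the linear one. Products of labels then reproduce the terms of Mehler's expansion of a joint Gaussian density.

## 7 Conclusion

One free scalar separates what pure privacy forbids from what it allows almost for free. In Binary and Linear Regression, the direction can be estimated without any bias at a near-optimal rate. In Least Squares Fitting it cannot, but negligible bias costs only polylogarithmic factors.

### 7.1 Limitations

Algorithm 1 is inefficient. We do not know whether exact unbiasedness in Binary Regression is compatible with polynomial time and $\widetilde O(d)$ samples under pure or concentrated DP. The exact identities also rely on exactly Gaussian covariates and on real arithmetic.

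## A Additional Preliminaries

**Lemma 8 (Thinning).** *Given the set of kept indices, the kept records are i.i.d. with $x\sim\mathcal N(0,\Sigma_\tau)$, where $\Sigma_\tau=(\Sigma^{-1}+\tau^{-2}I)^{-1}$. The law of $y$ given $x$ is unchanged. Each record is dropped with probability at most $\operatorname{tr}\Sigma/(2\tau^2)$.*

*Proof.* Records are kept independently with probability $e^{-\|x\|^2/(2\tau^2)}$. Multiply the density by this factor, and use $1-e^{-t}\le t$. ∎

Call a statistic $T$ *equivariant* if $T(XA,y)=A^{-1}T(X,y)$ for all invertible $A$ and all $X$ of rank $d$.

**Lemma 9 (Conditional proportionality).** *Let $T$ be equivariant, let $g\ge0$ vanish on singular matrices, and let $g(S)T$ be bounded. On thinned data from any index model, $\mathbb E[g(S)T]=k\beta$. Moreover, $k>0$ if $T=S^{-1}X^Ty$, the link is monotone, $n\ge d$, and $g(S)>0$ whenever $\lambda_{\min}(S)$ is large.*

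*Proof.* Condition on the kept set, which we may assume has at least $d$ elements, and ignore the zero rows. By Lemma 8, the law of $X$ is invariant under left rotations. Hence $X=US^{1/2}$, where $U$ is uniform among matrices with orthonormal columns and is independent of $S$.

Condition on $S$ with $g(S)>0$, and put $\theta=S^{1/2}\beta$. The labels depend on $U$ only through $U\theta$. Let $O$ be the orthogonal map that fixes $\theta$ and negates $\theta^\perp$. Then $(UO,y)$ and $(U,y)$ have the same law, while $T(UO,y)=O\,T(U,y)$. So $\mathbb E[T(U,y)\mid S]\in\mathbb R\theta$. Multiplying by $S^{-1/2}$ gives $\mathbb E[T(X,y)\mid S]=k(S)\beta$.

For least squares, $T(U,y)=U^Ty$, so $k(S)\|\theta\|^2=\sum_i\mathbb E[t_iF(t_i)\mid S]$ with $t_i=(U\theta)_i$. Each $t_i$ is symmetric with support $[-\|\theta\|,\|\theta\|]$. Thus $k(S)\ge0$, with strict inequality when $\|\theta\|$ is large. Since $\lambda_{\min}(S)$ exceeds any given value with positive probability, $k>0$. ∎

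**Lemma 10 (Private correction).** *Let $\Delta(D)$ be a possibly randomized statistic with $\|\Delta\|\le B$. Let $h(D)\in[0,\infty]$ have sensitivity one, and suppose that $\|\Delta(D)\|\le\delta$ whenever $h(D)>0$. There is an $\epsilon$-DP vector $V$ with $\mathbb E[V\mid D]=\mathbb E[\Delta\mid D]$ and*

$$\mathbb E[\|V\|^2\mid D]\le C(d/\epsilon)^2\big(\delta^2+B^2e^{-\epsilon h(D)/3}\big).$$

*Proof.* Draw $Z\in\{0,1\}$ with mean $p=\frac12e^{-\epsilon h/3}$, and output

$$V=\big(\Delta\mathbf 1\{h>0\}+\mathrm{Lap}(6\delta/\epsilon)\big)+Z\big(2\Delta\mathbf 1\{h=0\}+\mathrm{Lap}(12B/\epsilon)\big).$$

For neighbors with $p\ge p'$, we have $p/p'\le e^{\epsilon/3}$ and $\frac{1-p'}{1-p}\le1+\frac{p-p'}{p}\le e^{\epsilon/3}$. So $Z$ is $\epsilon/3$-DP. By Fact 1, so is each bracket, once the randomness of $\Delta$ is fixed. Composition gives privacy. The mean is correct because $p=\frac12$ when $h=0$. The moment bound follows from $\mathbb E\|\mathrm{Lap}(a)\|^2=d(d+1)a^2$. ∎

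We also use two standard estimates. First, if $\Sigma\succeq I$, a group of at least $C(d+\log N)$ covariates has Gram matrix $\succeq I$, except with probability $N^{-30}$. Second, if records are dropped independently with probability at most $1/(2n)$, then $j$ or more are dropped with probability at most $2^{-j}$.

## B Proof of Theorem 1

Fix the radii and regard $\Delta$ as a function of the unthinned dataset. If $S\succeq I$, then $\|T\|\le\|XT\|\le N^3$, so $\|\Delta\|\le3N^3$. Let $h(D)$ be the Hamming distance from $D$ to the set $\{\|\Delta\|>N^{-3}\}$. (Its sublevel sets are analytic, hence universally measurable.) The vector $V$ comes from Lemma 10 with privacy parameter $\epsilon/2$, $B=3N^3$ and $\delta=N^{-3}$.

### B.1 Proof of Privacy and Unbiasedness

One record changes $q(b)$ by at most $2R^2+R^3\le3R^3$. So $b$ is $\epsilon/2$-DP, and $b+V$ is $\epsilon$-DP.

Given the data and the radii, the output has mean $\mathbf 1\{S\succeq I\}T$ and uniformly bounded second moment. Substituting $Av$ for $v$ shows that $q(b;XA,y)=q(Ab;X,y)$. Hence the mean over $\mathcal E$ is equivariant. Its existence and the value of $\|XT\|$ are unchanged when $X$ is replaced by $XA$, so $T$ is equivariant. Lemma 9 completes the proof.

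### B.2 Proof of Accuracy Guarantee

Put $u(b)=\|b-\beta^\circ\|_\Sigma$ and $K=\lceil72\log N/\epsilon\rceil$. Note that $\log N\le2L\log n$ and $d+\log N\le2(d+L)\log n$. Consider the conditions

$$\frac{q(b)}n\ge\min\{u(b),1\}-\frac\alpha{20}\ \text{ for all }b,\qquad\frac{q(b)}n\le2u(b)+\frac\alpha{20}\ \text{ if }u(b)\le1. \tag{3}$$

Call a dataset *regular* if it satisfies (3), $S\succeq I$ and $\max_i\|x_i\|\le N^2$. We use two claims.

**Claim 11.** *With probability $1-O(N^{-12})$, the sample satisfies (3), and every dataset within distance $K$ of it is regular after thinning.*

**Claim 12.** *On a dataset satisfying (3), $\Pr[u(b)>\alpha/2]\le2N^{-12}$. On a regular dataset, also $\|\Delta\|\le N^{-3}$.*

Since $u(b)\le3W\sqrt\kappa$ always, the claims give $\mathbb Eu(b)^2\le\alpha^2/4+O(N^{-10})$. They also give $h>K$ with probability $1-O(N^{-12})$. By (2), $\kappa(d/\epsilon)^2\le N^2$, so Lemma 10 yields

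$$\mathbb E\|V\|_\Sigma^2\le CN^2(N^{-6}+N^6N^{-12})=O(N^{-4}).$$

As $\alpha^2\ge C/n$, the theorem follows from the triangle inequality. ∎

**Proof of Claim 11.** For (3) we may whiten the covariates, since $q$ is equivariant. Put $e=y-x^T\beta^\circ$ and $w=\beta^\circ-b$, so that $\mathbb E[ex]=0$.

The functions $[e+x^Tw][x^Tv]$ and $[x^Tv]^2$ are products of members of two VC-subgraph classes of dimension $O(d)$, each bounded by $R$. Apply the uniform entropy bound (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14) and the bounded differences inequality. Except with probability $N^{-12}$, all their empirical means are within $CR^2\sqrt{(d+\log N)/n}$ of their expectations.

For $\|w\|\le1$ and $\|v\|\le2$, sub-Gaussian tails show that these expectations are within $1/n$ of $w^Tv$ and $\|v\|^2$, respectively. Let $\omega$ be the sum of the two errors. By (2), $2R\omega\le\alpha/40$.

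For the upper bound, let $\|w\|\le1$. A vector with $\|v\|\le2$ contributes at most $2\|w\|+\omega$ to $q/n$. If $\|v\|>2$, then $Q=\frac1n\sum_i[x_i^Tv]^2\ge3$, and by Cauchy–Schwarz its contribution is at most $R\sqrt Q-R(Q-1)<0$.

For the lower bound, write $w=tv$ with $\|v\|=1$ and $t\ge0$. If $t\le1$, this $v$ contributes at least $t-\omega-R\omega$. Each term $[e_i+tx_i^Tv][x_i^Tv]$ is non-decreasing in $t$, which handles $t>1$.

Thus the sample satisfies (3) with $\alpha/40$ in place of $\alpha/20$. Changing $2K$ records moves $q/n$ by at most $6KR^3/n\le\alpha/40$, so (3) survives such changes.

Return to the original coordinates and split the sample into $2K+1$ groups of nearly equal size. By (2) and the first estimate of Appendix A, all their Gram matrices are $\succeq I$, except with probability $N^{-12}$. Changing $2K$ records leaves one group intact.

Finally, each record is dropped with probability at most $\kappa d/(2N^2)\le1/(2n)$. Except with probability $O(N^{-12})$, fewer than $K$ records are dropped and $r_*\le N^2$. Any dataset within distance $K$ of the sample is then, after thinning, within distance $2K$ of the sample, and has covariates of norm at most $N^2$. ∎

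**Proof of Claim 12.** On $\mathcal C=\{u\le\alpha/20\}$ we have $q\le0.15n\alpha$, and on $\{u>\alpha/2\}$ we have $q\ge0.45n\alpha$. Also $\mathcal C\subseteq\mathcal E\subseteq\{u<1\}\subseteq\mathcal B$. Comparing volumes with that of $\mathcal C$ gives

$$\Pr[b\notin\mathcal E]\le\Big(\frac{40W\sqrt\kappa}\alpha\Big)^de^{-0.3\lambda n},\qquad\Pr\Big[\frac\alpha2<u(b)<1\Big]\le\Big(\frac{20}\alpha\Big)^de^{-0.3\lambda n\alpha}.$$

Both are at most $N^{-12}$ by (2).

On a regular dataset, the mean over $\mathcal E$ lies in $\mathcal B$. Its image under $X$ has norm at most $2W\sqrt nN^2\le N^3$, so $T$ is not reset to zero. Therefore $\Delta=\mathbb E[b\mid b\in\mathcal E]-\mathbb Eb$, whose norm is at most $4WN^{-12}\le N^{-3}$. ∎

## C Proof of Theorem 2

**Privacy.** When $g(S)>0$, the least squares vector $\bar\beta$ has norm at most $\sqrt{n'/\lambda_{\min}(S)}\le4$. Replace a zero record by $(x,y)$, and mark the new quantities by a subscript $+$. Then $0\le g_+-g\le16\|x\|^2/n'$. If $g>0$, also $\bar\beta_+-\bar\beta=S_+^{-1}x(y-x^T\bar\beta)$. Omitting terms whose coefficient is zero,

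$$\|m_+-m\|\le(g_+-g)\|\bar\beta_+\|+g\|\bar\beta_+-\bar\beta\|\le\frac{64\|x\|^2+16\|x\|(1+4\|x\|)}{n'}\le\frac{150(1+\|x\|^2)}{n'}.$$

So $m$ has sensitivity at most $a$ once $A$ and the radii are fixed. The two halves of the data are disjoint, so Facts 1 and 2 give the privacy guarantee.

**Unbiasedness.** Given $A$, the transformed records follow an index model with vector $A^{-1}\beta$. The noise is centered, and Lemma 9 gives $\mathbb E[m\mid A]=k_AA^{-1}\beta$ with $k_A>0$. Hence $\mathbb E\hat\beta=(\mathbb Ek_A)\beta$.

**Accuracy.** The noise satisfies $\mathbb E\|\xi\|^2\le Cd^3\log^2n/(n\epsilon)^2\le c\alpha^2$. Take $\zeta=c\alpha^2/\kappa$ in Fact 2. If preconditioning fails, the conditional mean squared error is $O(\kappa)$, which contributes $O(c\alpha^2)$. If it succeeds, $A$ is not reset, and we work in the new coordinates, where $I\preceq\Sigma\preceq1000I$.

By Lemma 8, each record is kept with probability at least $0.9$, and $\Sigma_\tau\succeq0.9I$. So $g(S)=1$ except with probability $Ce^{-cn}$. Let $\beta_\tau^\circ$ be the population least squares vector of the kept records. When $g(S)=1$,

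$$m-\beta_\tau^\circ=S^{-1}\sum_ix_i(y_i-x_i^T\beta_\tau^\circ).$$

The summands are independent and centered, with second moment $O(d)$. Thus $\mathbb E\|m-\beta_\tau^\circ\|^2\le Cd/n$.

Thinning multiplies the standard deviation of $\beta^Tx$ by some $\rho\in[1-1000/\tau^2,1]$. By (1) and $|F|\le1$,

$$\|\beta_\tau^\circ-\beta^\circ\|_\Sigma\le\int|t|\,\big|\rho^{-3}\varphi(t/\rho)-\varphi(t)\big|\,dt=O(\tau^{-2}).$$

This is at most $c\alpha$ when $\alpha\ge1/d$ and the constant in $\tau$ is large. ∎

## D Proof of Theorem 3

### D.1 The Estimator

Thin at level $\tau=N^2$, this time comparing $r_i$ with the norm of the whole record $(x_i,y_i)$. This adds $\tau^{-2}I$ to the joint precision matrix. The kept records therefore follow a Linear Regression model with vector $\beta/(1+\sigma^2/\tau^2)$.

Let $\bar\beta=S^{-1}X^Ty$ if $S\succeq I$, and $\bar\beta=0$ otherwise. Then $\|\bar\beta\|\le\sqrt n\,r_*$ and

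$$\mathbb E\bar\beta=k\beta,\qquad k=\frac{\Pr[S\succeq I]}{1+\sigma^2/\tau^2}\in(0,1]. \tag{4}$$

Let $G$ be the event that $S\succeq I$ and $\|\bar\beta\|\le N^4$. Let $\Pi$ be the projection onto the ball of radius $N^6$. Draw a uniform sign $s$, a shift $b\sim\mathrm{Lap}(N^{14})$ with density $p$, and $\xi\sim\mathrm{Lap}(2N^4/\epsilon)$. Put

$$\beta_0=\bar\beta\mathbf 1_G+\xi,\qquad\beta_1=s\big(\mathcal A(X,sy+Xb)-b\big),\qquad U=\Pi(\beta_1-\beta_0).$$

Define $\Delta$ using fresh copies of $s,b,\xi$ and of the coins of $\mathcal A$. Off $G$, let $\Delta=\bar\beta-U'$, where $U'$ is a fresh copy of $U$. On $G$, let $e=y-X\bar\beta$ and

$$\Delta=-\Pi\big(\mathcal A(X,e+Xb)-b-\xi\big)\,\frac{p(b-\bar\beta)-p(b+\bar\beta)}{2p(b)}.$$

On $G$ we have $\|\Delta\|\le N^6\sinh(N^{-10})\le N^{-3}$. In all cases $\|\Delta\|\le B:=N^6+\sqrt n\,r_*$.

Split the indices into $\lceil100\log N/\epsilon\rceil$ groups of nearly equal size. If $r_*\le N^3$, let $h$ count the groups whose thinned Gram matrix is $\succeq I$. Otherwise let $h=0$. For fixed radii, $h$ has sensitivity one, and $h>0$ implies $G$. Let $V$ come from Lemma 10 with $\delta=N^{-3}$, and output $\hat\beta=\beta_0+U+V$.

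### D.2 Proof of Privacy and Unbiasedness

For fixed radii, each of $\beta_0$, $\beta_1$ and $V$ is $\epsilon$-DP. So $\hat\beta$ is $3\epsilon$-DP.

Off $G$, the mean of $\hat\beta$ given the data and the radii is $\bar\beta$. On $G$, put $\psi(e,b)=\mathbb E\,\Pi(\mathcal A(X,e+Xb)-b-\xi)$, averaging over $\xi$ and the coins of $\mathcal A$. Since $\Pi$ is odd and $\xi$ is symmetric,

$$\mathbb E[U\mid X,y]=\tfrac12\mathbb E_b\big[\psi(e,b+\bar\beta)-\psi(-e,b-\bar\beta)\big],$$

$$\mathbb E[\Delta\mid X,y]=-\tfrac12\mathbb E_b\big[\psi(e,b+\bar\beta)-\psi(e,b-\bar\beta)\big].$$

Their sum is an odd function of $e$. Given $X$ and $\bar\beta$, which determine $G$, the residual $e$ is a centered Gaussian vector. Hence $\mathbb E[(U+\Delta)\mathbf 1_G]=0$, and $\mathbb E\hat\beta=\mathbb E\bar\beta$. Part (a) follows from (4).

### D.3 Proof of Accuracy Guarantee

Each record is dropped with probability at most $3d\kappa W^2/(2N^4)\le1/(2n)$. Except with probability $O(N^{-20})$, all of the following hold:

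- At most $30\log N$ records are dropped.
- Every group has Gram matrix $\succeq I$ before thinning.
- $r_*\le N^3$, $\|\xi\|\le N^6/2$ and $\|b\|\le N^{16}/2$.

Then $h\ge60\log N/\epsilon$. In particular $S\succeq I$, so (4) gives $k\ge1-n^{-2}$.

Without thinning, the input of $\mathcal A$ would follow the linear model with vector $s\beta+b$. By group privacy, dropping $30\log N$ records multiplies its failure probability by at most $N^{30}$. So, except with probability $O(N^{-20})$, we have $\|\beta_1-\beta\|_\Sigma\le\alpha$ and $\beta_0+U=\beta_1$.

In all cases $\|\beta_0+U-\beta\|_\Sigma^2\le C\kappa(N^{12}+\|\xi\|^2)$. The contributions of $\|\xi\|>N^6/2$ and of $r_*>N^3$ to second moments are exponentially small in $N$. Therefore

$$\mathbb E\|\beta_0+U-\beta\|_\Sigma^2\le\alpha^2+O(N^{-7}),\qquad\mathbb E\|V\|_\Sigma^2\le CN^2(N^{-6}+N^{12}N^{-20}).$$

Part (b) follows. ∎

## E Proofs for Least Squares Fitting

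### E.1 Proof of Theorem 4

**Claim 13.** *For a strongly private estimator, $B=\sup_D\|\mathbb E[\hat\beta\mid D]\|$ is finite.*

*Proof.* The assumed moment is finite at some dataset $D_0$. By group privacy, the likelihood ratio of the output on $D$ to the output on $D_0$ is at most $e^{n\epsilon}$ under $\epsilon$-DP. Under $\rho$-zCDP, its second moment is at most $e^{2\rho n^2}$ (Bun and Steinke, 2016), and Cauchy–Schwarz applies. ∎

Fix a label law and a unit vector $v\perp\beta^\circ$. For $t>0$, let $p=\Pr[v^Tx>t]$. Form two new laws by setting $y=+1$, respectively $y=-1$, on $\{v^Tx>t\}$. Their least squares vectors differ by at least $2tp$ in the direction $v$. So one of these vectors, say $\beta_t^\circ$, satisfies $|v^T\beta_t^\circ|\ge tp$.

Let $k_t\beta_t^\circ$ be the mean of the estimator under that law. The laws of the samples are within total variation distance $np$, so $\|k_t\beta_t^\circ-\mathbb E\hat\beta\|\le2Bnp$. Since $v^T\mathbb E\hat\beta=0$, this gives $|k_t|\le2Bn/t$. Hence $\|\mathbb E\hat\beta\|\le2Bn(1/t+p)$, which tends to zero as $t\to\infty$. ∎

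### E.2 Proof of Lemma 7

**The map.** Let $\phi_l=(2l-1)\pi/(2J)$ for $l\in[2J]$. M. Riesz's interpolation formula (Zygmund, 1959, Chapter X) states that every trigonometric polynomial $P$ of degree at most $J$ satisfies

$$P'(0)=J\sum_l(-1)^{l+1}p_lP(\phi_l),\qquad\text{where }p_l=\frac1{4J^2\sin^2(\phi_l/2)}\text{ and }\sum_lp_l=1.$$

Draw $l$ with probability $p_l$, and set $s=(-1)^{l+1}$ and $a=\sin\phi_l/(2\sqrt J)$. Applying the formula to powers of the sine gives

$$\mathbb E[sa^j]=\theta\,\mathbf 1\{j=1\}\quad(0\le j\le J),\qquad\theta=\frac1{2J^{3/2}}. \tag{5}$$

Given records $(x_i,y_i)_{i=0}^J$, draw independent copies $(s_i,a_i)_{i=1}^J$. Put $r^2=\sum_{i\ge1}a_i^2\in(0,\frac14]$ and $\lambda=1/(4\sqrt J)$. With $H_j$ the monic Hermite polynomials, define

$$x'=\sqrt{1-r^2}\,x_0+\sum_{i\ge1}a_ix_i,\qquad Y_j=\prod_{i=1}^js_iy_i,\qquad Q(t)=\sum_{j=0}^J\frac{\lambda^j}{j!}H_j(t)Y_j.$$

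For $|t|\le2\sqrt J$ we have $|Q(t)-1|\le e^{\lambda|t|+\lambda^2/2}-1<0.8$. Draw $y'$ by rejection sampling from the density proportional to $Q\varphi$ on this interval, and output $(x',y')$.

**The law of the output.** The map commutes with linear changes of coordinates, so assume $\Sigma=I$. Then $x'$ is standard Gaussian and independent of the pairs $(s_i,a_i)$.

Orthogonality gives $\int Q\varphi=1$ and $\int Q^2\varphi\le2$. By Cauchy–Schwarz, $|Q|\varphi$ has mass at most $2e^{-J}$ outside the interval. So, up to an $L^1$ error of $4e^{-J}$, the density of $(x',y')$ with respect to the standard Gaussian on $\mathbb R^{d+1}$ is

$$\sum_{j=0}^J\frac{\lambda^j}{j!}H_j(t)G_j(x),\qquad G_j(x)=\mathbb E[Y_j\mid x'=x]. \tag{6}$$

We compute the Hermite expansion of $G_j$. Let $M(w)=\mathbb E[ye^{w^Tx-\|w\|^2/2}]$, an entire function with gradient $\beta^\circ$ at zero. By independence and (5),

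$$\mathbb E\big[G_j(x')e^{w^Tx'-\|w\|^2/2}\big]=\big(\mathbb E[sM(aw)]\big)^j=(\theta\,w^T\beta^\circ)^j+O(\|w\|^{J+1}).$$

The Taylor coefficients of the left side determine the Hermite coefficients of $G_j$, degree by degree. Write $\beta^\circ=\nu v$ with $\|v\|=1$ and $0\le\nu\le1$. Then the part of $G_j$ of degree at most $J$ is exactly $(\theta\nu)^jH_j(v^Tx)$.

To bound the rest, condition on the pairs $(s_i,a_i)$. Then $x'=rz+\sqrt{1-r^2}\,x_0$, where $z$ is standard Gaussian and $x_0$ is independent of $(z,Y_j)$. So the conditional mean of $Y_j$ given $x'$ is the Ornstein–Uhlenbeck operator with correlation $r$, applied to a function bounded by one. That operator multiplies the degree $m$ component by $r^m\le2^{-m}$. After averaging over the pairs, the part of $G_j$ of degree above $J$ has $L^2$ norm at most $2^{-J-1}$.

Since $\lambda\theta=\gamma$, the function (6) is within $\sqrt2\cdot2^{-J-1}$ in $L^2$ of the first $J+1$ terms of

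$$\sum_{j\ge0}\frac{(\gamma\nu)^j}{j!}H_j(t)H_j(v^Tx).$$

By Mehler's formula, this series is the density of the required Linear Regression record. Its remaining terms have $L^2$ norm at most $(\sum_{j>J}\gamma^{2j})^{1/2}\le2^{-J}$. The three errors sum to at most $6\cdot2^{-J}$ in $L^1$, which proves the lemma. ∎

### E.3 Proof of Theorem 5

Apply Lemma 7 to $n_0$ disjoint groups to obtain $(X',y')$. Draw a uniform sign $s$, and draw $b$ uniformly from $[-H,H]^d$ with $H=\sqrt d/\eta$. Output the projection of

$$\frac s\gamma\big(\mathcal A(X',sy'+X'b)-b\big)$$

onto the Euclidean ball of radius 2. Each original record affects one input record of $\mathcal A$, so privacy is inherited. The error is always at most $3\sqrt\kappa$.

Suppose first that $(X',y')$ follows the linear model of Lemma 7 exactly. Then $\mathcal A$ sees the regression vector $b+s\gamma\beta^\circ$, whose norm is at most $2d/\eta$. When it succeeds, the projection is inactive and our error is $s/\gamma$ times its error.

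Let $\bar e(\beta)$ be the expectation of the error of $\mathcal A$ at the vector $\beta$, multiplied by the indicator of success. Then $\|\bar e\|_\Sigma\le\gamma\alpha$. Successful runs contribute

$$\frac1{2\gamma}\mathbb E_b\big[\bar e(b+\gamma\beta^\circ)-\bar e(b-\gamma\beta^\circ)\big]$$

to the bias. The two shifts of $b$ are within total variation distance $\gamma\sqrt d/H\le\eta/8$, so this vector has $\Sigma$-norm at most $\eta/8$.

The failure probability of $\mathcal A$ and the total variation error $3n_02^{-J}$ sum to at most $\eta^2/(25\kappa)$. The bias is therefore at most $\eta/8+6\sqrt\kappa\cdot\eta^2/(25\kappa)\le\eta$. The mean squared error is at most $\alpha^2+9\eta^2/25\le2\alpha^2$.

For the last assertion, let $\mathcal A$ be Step 2 of Algorithm 1 without thinning, with $W=2d/\eta$ and accuracy $\gamma\alpha$. By Claims 11 and 12, it fails with probability $O((n_0\kappa W)^{-12})$. Take $J=\lceil C\log(d\kappa/(\eta\epsilon))\rceil$ and choose $n_0$ by (2). ∎

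## F Proof of Theorem 6

**Part (a).** Let $w(x)=e^{-\|x\|^2/2}$, and let $x_{ii}$ be the $i$-th coordinate of $x_i$. User $i\in[d]$ forms the vector $w(x_i)\,x_{ii}\,(x_i,y_i)\in\mathbb R^{d+1}$. With $t=\|x_i\|^2$, its norm is at most $e^{-t/2}(t+\frac12)\le1$. The user releases it with $\mathrm{Lap}(2/\epsilon)$ noise in $\mathbb R^{d+1}$.

Stack the messages as the rows of $[\hat G\mid\hat h]$, and output $\operatorname{adj}(\hat G)\hat h$. By Cramer's rule, each coordinate is a determinant with independent rows. Determinants are multilinear, so the expectation is

$$\operatorname{adj}(G)h=\det(G)\,G^{-1}h,\qquad\text{where }G=\mathbb E[wxx^T],\quad h=\mathbb E[wyx].$$

The vector $G^{-1}h$ is the population least squares vector after thinning at level 1. By Lemma 8 and (1), it is a positive multiple of $\beta$.

**Part (b).** Given $S$, the design is uniform on an orbit of the group $O(n)$, whatever $\Sigma$ is. Let $m(S,\beta)$ be the mean of the estimator over this orbit, the labels and its coins. Set $m=0$ where this mean does not exist. For each admissible $\beta$, with $P$ the projection onto $\beta^\perp$,

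$$\int P\,m(X^TX,\beta)\,e^{-\operatorname{tr}(\Sigma^{-1}X^TX)/2}\,dX=0$$

for $\Sigma^{-1}$ in an open set. Uniqueness of Laplace transforms gives $m(S,\beta)\in\mathbb R\beta$ for almost every $S$. By Fubini's theorem, for almost every $S$ this holds for almost every admissible $\beta$.

Fix such an $S$. Since $n<d$, there is a nonzero $v\in\ker S$. The labels depend on $\beta$ only through $X\beta$, and $Xv=0$, so $m(S,\cdot)$ is constant on lines parallel to $v$. On almost every such line that meets the admissible set, this constant is a multiple of two linearly independent vectors, so it is zero. Thus $m=0$ almost everywhere, and a second use of Fubini's theorem finishes the proof.

**Part (c).** Take the logistic models with $\Sigma=tI$ for $t\in[1,2]$ and $\beta=je_1$, and let $j\to\infty$. By Claim 13 and bounded convergence, the identity passes to the labels $y=\operatorname{sign}(e_1^Tx)$, where it reads

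$$\mathbb E\hat\beta=a\sqrt{2/(\pi t)}\,e_1.$$

The left side is the integral of a fixed bounded function against a Gaussian density of variance $t$. It is therefore bounded and real-analytic on $t>0$. The identity extends to all $t>0$, which is impossible as $t\to0$.

In Linear Regression, $\mathbb E\hat\beta$ is likewise bounded and real-analytic in $\beta\in\mathbb R^d$. It cannot equal $a\beta$ on the unit ball. ∎
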